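# Exact Euclidean Bipartite Matching Against a Bounded-Density Sample in Near-Linear Expected Time, for Fixed Dimension and Polynomial Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical $p$-Wasserstein distance between two sets $A$ and $B$ of $n$ points is determined by a minimum-cost bipartite matching. Gattani, Raghvendra and Shirzadian showed that randomness makes this matching easier to compute. If $A$ and $B$ are samples from one distribution and $p=1$, their algorithm needs about $n^{2-1/(2d)}$ weighted nearest neighbor operations in $d$ dimensions.

We show that randomness on one side suffices for near-linear time, provided it comes from bounded densities. Fix $p\ge1$ and let $d\ge2$. Let $A\subset[0,1]^d$ be an arbitrary set whose spread, relative to the cube, is $\Delta$. Let the points of $B$ be drawn independently from unknown densities on the cube that are bounded by $\phi$. We compute an exact minimum-cost matching under the costs $\|a-b\|^p$ in expected time $\phi n\,(d\log(n\Delta))^{O(d)}$ on a real RAM. The densities need not be continuous, bounded below, or related to $A$. The bound uses a recent preprint on minimum-cost flow. With published flow algorithms instead, the time is $\phi n^{1+o(1)}$ for fixed $d$ and polynomial spread.

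## 1 Introduction

Let $A$ and $B$ be sets of $n$ points in $\mathbb R^d$, and let $p\ge1$. Give each edge $(a,b)\in A\times B$ the cost $c(a,b)=\|a-b\|^p$. A *perfect matching* $M$ consists of $n$ vertex-disjoint edges, and its cost $w(M)$ is the sum of their costs. If $M^*$ has minimum cost, then $(w(M^*)/n)^{1/p}$ is the $p$-Wasserstein distance between the uniform measures on $A$ and $B$.

In many applications at least one of the two sets is random. A two-sample test compares two samples, and a generative model is evaluated by comparing its samples with a fixed data set. Multivariate ranks can be defined by matching a data set to reference points drawn from a simple distribution [11]. In the last two examples, nothing is known about one of the sets, and the matching edges may be long. We study the time needed to compute $M^*$ exactly on such inputs.

**Related Work.** The Hungarian algorithm takes $O(n^3)$ time. In this paragraph and the next we omit logarithmic factors, including those in the spread and the accuracy. If a dynamic weighted nearest neighbor structure takes time $\Phi(n)$ per operation, the Hungarian algorithm can be implemented in time $n^2\Phi(n)$ [1, 24]. The factor $\Phi(n)$ is polylogarithmic in the plane, but its known bounds approach $n$ as $d$ grows. Cost scaling gives highly accurate approximations in time $n^{3/2}\Phi(n)$ [23], and exact solutions for planar points with bounded integer coordinates [22]. Fast minimum-cost flow algorithms [8, 10, 25], applied to the complete graph, give high accuracy in almost-quadratic time.

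Our starting point is the work of Gattani, Raghvendra and Shirzadian [15]. They run the Hungarian algorithm inside a randomly shifted quadtree. For two samples from the same unknown distribution and $p=1$, their expected time is $n^{2-1/(2d)}\Phi(n)$, which is $n^{7/4}$ in the plane. Raghvendra, Shirzadian and Sowle [19] extended the planar bound to all $p$ and to randomly colored point sets. Both analyses rely on matchings in which most edges are short, and [15] asks whether sub-quadratic time is possible when the edges are long.

Some restriction on the input appears necessary. Under the Orthogonal Vectors Conjecture, exact matching with $p=1$ needs $n^{2-o(1)}$ time already in dimension $2^{O(\log^*n)}$, with coordinates of $O(\log n)$ bits [20]. Faster exact algorithms are known for $p=2$ on regular grids [17]. Solvers that work with few candidate edges are fast in practice [21], and Genest and Coeurjolly [16] observe running times close to $n^{1.1}$.

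**Our Results.** For $A\subset[0,1]^d$, let $\Delta$ be the diameter $\sqrt d$ of the cube divided by the smallest distance between two points of $A$. We call $B$ a *$\phi$-bounded sample* if its points are independent and each has a density on $[0,1]^d$ that is at most $\phi$. The densities may differ from point to point and may depend on $A$.

**Theorem 1.1.** *Fix a real number $p\ge1$. There is a randomized real RAM algorithm that, given two sets $A,B\subset[0,1]^d$ of $n$ points with $d\ge2$, always returns a minimum-cost perfect matching under the costs $\|a-b\|^p$. If $A$ is any fixed set and $B$ is a $\phi$-bounded sample, its expected running time is*
$$\phi\, n\,\big(d\log(n\Delta)\big)^{O(d)}.$$
*The constant in the exponent depends only on $p$. The algorithm is given neither $\phi$ nor the densities.*

The theorem uses the flow algorithm in Wice's preprint [25] as a black box. Remark 3.5 gives the bound that follows from published algorithms.

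**Corollary 1.2.** *Fix $p\ge1$ and let $d\ge2$. An exact minimum-cost matching can be computed in the following expected times.*

1. *If $A$ and $B$ are independent i.i.d. samples from two possibly different densities on $[0,1]^d$, both at most $\phi$, the time is $\phi n\,(d\log(n\phi))^{O(d)}$.*
2. *If $A$ and $B$ start as arbitrary subsets of $[0,1]^d$, and every coordinate of $B$ then receives independent Gaussian noise of standard deviation $\delta\le1$, the time is $\delta^{-d}n\,(d\log(n\Delta))^{O(d)}$.*

For fixed $d$ and $\phi$ and polynomial spread, Theorem 1.1 is optimal up to logarithmic factors. The best bound that we can derive from earlier algorithms in this model is about $\min\{n^{3/2}\Phi(n),n^2\}$, by combining high-accuracy solvers with Lemma 2.2 below. For polynomial spread and $\phi=n^{o(1)}$, our time is $n^{1+o(1)}$ whenever $d=o(\log n/\log\log n)$. This range includes the dimensions in which the worst case is conditionally quadratic.

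The theorem answers the question about long edges in [15] for inputs with one bounded-density side. It does not cover singular distributions, which [15] allows when both samples come from the same distribution.

**Our Approach.** We maintain feasible dual weights and study the edges whose slack is at most a threshold $t$. There can be $\Theta(n^2)$ such edges. We cover them by complete bipartite graphs of near-linear total size that contain only edges of slack $O(t)$. A few such covers give a sparse flow network that approximates the slacks. One flow computation then reduces the duality gap by a constant factor. After logarithmically many rounds, the gap is small enough to identify the exact optimum.

The main task is to show that small covers exist for *all* feasible dual weights, since the weights depend on $B$. Consider $p=2$. The locations at which a point $a$ is within $t$ of being the weighted nearest neighbor form a convex set, the *cap* of $a$. Caps can be very thin, and many can share a point. However, if the central parts of two caps meet, then their owners have similar slacks on both caps and can be grouped together. The groups have representatives whose caps have disjoint central parts, so these caps have bounded total volume. They therefore contain few points of $B$ in total. This argument uses no randomness in $A$.

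For other $p>1$, we obtain convex caps in the space of gradients of the cost. For $p=1$ the gradient map is degenerate. We then lift the caps to $d+1$ dimensions and count the points of $B$ on the surface of a cone.

The algorithm never computes a cap. Following [15], it recursively splits the input with randomly shifted grids. Our grids are drawn in coordinates given by the slacks to a few points of $B$, chosen afresh at each node.

Several ingredients are known. The packing argument follows the method of Macbeath regions and economical cap coverings [2, 5]. The two liftings come from the semiconcavity of transport potentials [14] and from Aurenhammer's reduction of additively weighted Voronoi diagrams to power diagrams [3]. Compression by complete bipartite graphs appears in [12]. Repeatedly solving an approximate dual problem is the idea behind cost scaling [13] and boosting [26]. Our isolation argument follows [6]. The new parts are the packing bound for slacks (Lemma 2.5) and the recursive partition that attains it (Lemma 3.4).

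## 2 Preliminaries

Assume $n\ge2$ and set $L=\log_2(dn\Delta)$. From now on, $\tilde O(\cdot)$ hides a factor $(dL)^{O(d)}$, and constants may depend on $p$. Note that $\phi\ge1$. Our real RAM can evaluate square roots and $p$th powers and can draw uniform random numbers. We round only numbers of magnitude $2^{O(L)}$, which can be done by binary search. The lemmas of this section are proved in Appendix A.

**Slacks.** Given dual weights $y:A\cup B\to\mathbb R$, the *slack* of an edge is
$$s(a,b)=c(a,b)+y(a)-y(b).$$
The weights are *feasible* if all slacks are non-negative. For a perfect matching $M$, its total slack $s(M)$ differs from $w(M)$ by a quantity that does not depend on $M$. We write $\operatorname{gap}(y)=s(M^*)=\min_M s(M)$.

**Covers.** A family of pairs $(X_i,Y_i)$, with $X_i\subseteq A$ and $Y_i\subseteq B$, *covers* the edges in $\bigcup_i X_i\times Y_i$. It is a *$t$-cover* if it covers every edge of slack at most $t$ and no edge of slack more than $7t$. Its *size* is $\sum_i(|X_i|+|Y_i|)$.

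**Minimum-Cost Flow.** We use the following result.

**Theorem 2.1** ([25, Theorem 2.1]). *Consider a feasible minimum-cost flow instance with $m$ vertices and arcs, whose capacities, costs and demands are integers of magnitude at most $W$. An integral optimal flow, and vertex prices certifying its optimality, can be found in expected time $m\log^{O(1)}(m+W)$.*

We choose the sign of the prices $\pi$ so that $\pi(v)-\pi(v')$ is at most the cost of each unsaturated arc $v\to v'$, with equality if that arc carries flow.

**Isolation.** Define
$$\rho_0=\frac1{4\sqrt d\,n^6},\qquad \gamma=\frac{\rho_0^{\,p+3}}{d^2\Delta},\qquad t_{\min}=\frac{\gamma}{1400n^2}.$$
Then $\log(1/t_{\min})=O(L)$. The instance is *isolated* if only one perfect matching has cost at most $w(M^*)+\gamma$.

**Lemma 2.2.** *If $B$ is a $\phi$-bounded sample, the instance is isolated with probability at least $1-\phi n^{-3}$.*

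**Blocks.** We use a grid version of the well-separated pair decomposition [9]. Let $\kappa=100\sqrt d$, and let $J=O(L)$ be the least integer with $(2\kappa2^{-J})^p\le t_{\min}$. For $0\le j\le J$, grid $j$ consists of the half-open dyadic cubes of side $2^{-j}$ that meet $[0,1]^d$. Let $U,V$ be cubes of grid $j$ whose centers are at distance $R$.

- The pair $(U,V)$ is a *far block* if $\kappa2^{-j}\le R\le4\kappa2^{-j}$. We then set $\omega=\omega_0R^p$, where $\omega_0=1.01^p-0.99^p$.
- It is a *near block* if $j=J$ and $R<\kappa2^{-J}$. We then set $\omega=t_{\min}$.

In both cases the cost varies by at most $\omega$ on $U\times V$.

Fix feasible weights and a threshold $t\ge t_{\min}$, and consider a block that contains an edge. Let $a^*$ minimize $y$ on $A\cap U$, and let $b^*$ maximize $y$ on $B\cap V$. If $s(a^*,b^*)>t+\omega$, set $X=Y=\emptyset$. Otherwise set
$$X=\{a\in A\cap U: y(a)-y(a^*)\le t+\omega\},\qquad Y=\{b\in B\cap V: y(b^*)-y(b)\le t+\omega\}.$$

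**Lemma 2.3.** *(i) Every edge lies in some block, every point lies in $\tilde O(1)$ blocks, and the sum of $R^d$ over all far blocks is $\tilde O(1)$. (ii) Every edge of a block with slack at most $t$ lies in $X\times Y$, and every edge of $X\times Y$ has slack at most $3t+4\omega$.*

A block is *hard* if $X\neq\emptyset$ and $t<\omega$. Every hard block is far.

Within a far block we use *normalized coordinates*. We move the center of $U$ to the origin, divide lengths by $R$, and divide costs, dual weights and slacks by $R^p$. The cubes then have diameter at most $0.01$, and $\|a-x\|\in[0.99,1.01]$ on $U\times V$. The threshold becomes $\theta=t/R^p\ge2^{-O(L)}$, and the densities are at most $\phi R^d$. In a hard block, $s\le7\omega_0$ on $X\times Y$.

**Lifting.** In a hard block, we define a dimension $D$, a constant $\Lambda$, and a modified slack $\sigma$ on $X\times Y$. For each $a\in X$, we also define a map $\Gamma_a:Y\to\mathbb R^D$ and an affine function $g_a$ on $\mathbb R^D$.

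If $p>1$, let $D=d$, $\Lambda=p^22^p$, $\sigma=s$, and
$$\Gamma_a(b)=2\Lambda a-\nabla_ac(a,b),\qquad g_a(\xi)=y(a)+\Lambda\|a\|^2-\langle a,\xi\rangle.$$
If $p=1$, let $D=d+1$, $\Lambda=0$, $\sigma(a,b)=\|a-b\|^2-(y(b)-y(a))^2$, and
$$\Gamma_a(b)=(b,y(b)),\qquad g_a(x,z)=\|a\|^2-y(a)^2-2\langle a,x\rangle+2y(a)z.$$

**Lemma 2.4.** *In a hard block, $s\le\sigma\le3s$ on $X\times Y$. Moreover, for all $a,a'\in X$ and $b\in Y$,*
$$\frac\Lambda2\|a-a'\|^2\le(g_{a'}-g_a)(\Gamma_a(b))-\big(\sigma(a',b)-\sigma(a,b)\big)\le\frac{3\Lambda}2\|a-a'\|^2.\tag{1}$$

**Packing.** For $u>0$ and $a\in X$, let $N_u(a)=\{b\in Y:\sigma(a,b)\le2u\}$. Let $X(u)$ be the set of $a\in X$ with $N_u(a)\ne\emptyset$. The next lemma is our main geometric result.

**Lemma 2.5.** *With probability at least $1-n^{-3}$, a $\phi$-bounded sample $B$ has the following property. For all feasible weights, all $t\ge t_{\min}$, every hard block, all $u\ge\theta$ and all $\zeta\in(0,1)$, the set $X(u)$ has a partition into classes such that:*

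*(i) if $a,a'$ are in the same class, then $\Lambda\|a-a'\|^2\le\zeta^2u$, and*
$$|\sigma(a,b)-\sigma(a',b)|\le4\zeta\big(u+\sigma(a,b)\big)\quad\text{for all }b\in Y;$$

*(ii) summing over the classes $C$,*
$$\sum_C\max_{a\in C}|N_u(a)|\le\zeta^{-O(d)}\,\tilde O\big(|X|+\phi nR^d\big).$$

We call $B$ *good* if it has this property.

## 3 Algorithm

The algorithm consists of three procedures.

*1. COVER procedure.* The input is a set of feasible weights and a threshold $t\ge t_{\min}$. For each block containing an edge, compute $X$ and $Y$. If they are non-empty and $t\ge\omega$, output $(X,Y)$.

For each hard block, build a tree in normalized coordinates. Let $\varepsilon=1/(100d)$ and $t_k=3\theta\,2^{K-k}$. Here $K=O(L)$ is the least positive integer for which $t_0\ge\max\{21\omega_0,\Lambda/\varepsilon\}$. Each node $v$ holds non-empty sets $X_v\subseteq X$ and $Y_v\subseteq Y$. The root has level $0$ and holds $(X,Y)$.

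**Base case.** A node $v$ of level $K$ outputs $(X_v,Y_v)$.

**Divide step.** At a node $v$ of level $k<K$, pick any $a_0\in X_v$. Choose $b_1,\dots,b_m\in Y_v$, with $m\le D+1$, such that every vector $(1,\Gamma_{a_0}(b))$ with $b\in Y_v$ is a linear combination of the vectors $(1,\Gamma_{a_0}(b_i))$ with coefficients in $[-2,2]$. Such a set is a 2-approximate barycentric spanner. It always exists and can be computed in time $d^{O(1)}|Y_v|$ [4]. For $a\in X_v$, define
$$F_v(a)=\left(\frac{\sigma(a,b_1)}{\varepsilon t_k},\dots,\frac{\sigma(a,b_m)}{\varepsilon t_k},\ \sqrt{\frac{2d\Lambda}{\varepsilon t_k}}\;a\right)\in\mathbb R^{m+d}.$$
Shift the unit grid in $\mathbb R^{m+d}$ by a fresh uniform vector from $[0,1)^{m+d}$. Partition $X_v$ according to the cell containing $F_v(a)$. For each part $X'$, pick any $a_1\in X'$ and set
$$Y'=\{b\in Y_v:\sigma(a_1,b)\le\tfrac32t_{k+1}\}.$$
If $Y'\ne\emptyset$, create a child holding $(X',Y')$.

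*2. REFINE procedure.* The input is a set of feasible weights $y$ and a bound $G\ge\operatorname{gap}(y)$. Let $\tau=G/(14n)$, and let $k^*$ be the least integer with $2^{k^*}\tau>G$. For $k=0,\dots,k^*$, run COVER with threshold $2^k\tau$. Give the resulting pairs the *length* $0$ if $k=0$, and $2^{k-1}\tau$ otherwise. Add one more pair $(A,B)$, with length $2^{k^*}\tau$.

Build a network on $A\cup B$ with one extra vertex $i$ for each pair $(X_i,Y_i)$. Add an arc $b\to i$ for each $b\in Y_i$, whose cost is the length of the pair divided by $\tau$. Add an arc $i\to a$ of cost zero for each $a\in X_i$. All capacities are $n+1$. Each point of $B$ supplies one unit, and each point of $A$ demands one unit. The costs are integers of size $O(n)$.

Compute an integral optimal flow and prices $\pi$. Decompose the flow into $n$ paths, whose endpoints form a perfect matching $M$. Return $M$ and the weights $y+\tau\pi$.

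*3. CERTIFY procedure.* Given $M$, $y$ and $G$, run COVER with threshold $14G$. Form the arcs $b\to i$ and $i\to a$ for its pairs as above. Add an arc $a\to b$ for every $(a,b)\in M$. Accept if no strongly connected component contains two points of $A$.

---

**Algorithm 1** MATCH$(A,B)$

1. Set $y\leftarrow0$ and $G\leftarrow nd^{p/2}$.
2. While $G>\gamma/(100n)$, set $(M,y)\leftarrow$ REFINE$(y,G)$ and then $G\leftarrow\frac{27}{28}G$.
3. If CERTIFY$(M,y,G)$ accepts, return $M$.
4. Otherwise, return the matching computed by the Hungarian algorithm.

---

The loop runs at least once and at most $O(L)$ times. Every threshold passed to COVER is at least $t_{\min}$.

### 3.1 Proof of Correctness

Nothing in this subsection assumes that $B$ is random.

**Lemma 3.1.** *Every node $v$ of level $k$ satisfies the following.*

- *(I1) If $a\in X_v$, $b\in Y$ and $\sigma(a,b)\le t_k$, then $b\in Y_v$.*
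- *(I2) $\sigma\le2t_k$ on $X_v\times Y_v$.*
- *(I3) $\Lambda\operatorname{diam}(X_v)^2\le\varepsilon t_k$.*

*Furthermore, COVER returns a $t$-cover.*

*Proof.* The root satisfies the invariants by the choice of $t_0$. Suppose that $v$ satisfies them, and let $a,a'$ lie in one part $X'$. The last $d$ coordinates of $F_v$ give $\Lambda\|a-a'\|^2\le\varepsilon t_k/2$, which is (I3) for $X'$.

Let $g=g_{a'}-g_a$. Apply (1) to the pairs $(a_0,a')$ and $(a_0,a)$ and subtract. By (I3),
$$\big|g(\Gamma_{a_0}(b))-\big(\sigma(a',b)-\sigma(a,b)\big)\big|\le2\varepsilon t_k\qquad(b\in Y_v).\tag{2}$$
The first $m$ coordinates of $F_v$, together with (2), give $|g(\Gamma_{a_0}(b_i))|\le3\varepsilon t_k$. Since $g$ is affine, the spanner property gives $|g(\Gamma_{a_0}(b))|\le6(d+2)\varepsilon t_k$ for all $b\in Y_v$. Using (2) again,
$$|\sigma(a',b)-\sigma(a,b)|\le(6d+14)\varepsilon t_k\le t_{k+1}/2\qquad(b\in Y_v).$$
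Taking $a'=a_1$ proves (I1) and (I2) for $(X',Y')$.

Now consider an edge $(a,b)$ of a hard block with normalized slack at most $\theta$. It lies in $X\times Y$, and $\sigma(a,b)\le3\theta=t_K$. At every level, the part containing $a$ keeps $b$ and is therefore not discarded. Hence a node of level $K$ covers the edge. Conversely, edges covered at level $K$ have $s\le\sigma\le6\theta$. Lemma 2.3 handles the remaining blocks, where either $X=\emptyset$ or $3t+4\omega\le7t$. ∎

**Lemma 3.2.** *REFINE returns feasible weights $y'$ and a perfect matching $M$. If $s'$ denotes the new slacks and $G'=\frac{27}{28}G$, then $\operatorname{gap}(y')\le G'$ and $s'(M)\le14G'$.*

*Proof.* Let $\tilde s(a,b)$ be the least length of a pair covering $(a,b)$. An edge with $s\le\tau$ is covered at length zero. An edge with $2^{k-1}\tau<s\le2^k\tau$, where $1\le k\le k^*$, is covered at length $2^{k-1}\tau$. Every other edge has slack larger than the length of $(A,B)$. Thus $\tilde s\le s$. Also, if $\tilde s(a,b)\le G$, the minimum is attained by a pair from one of the covers, and so
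$$s(a,b)\le14\,\tilde s(a,b)+7\tau.\tag{3}$$

The matching $M$ minimizes $\tilde s(M)$. Its value $\lambda=\tilde s(M)$ therefore satisfies $\lambda\le\operatorname{gap}(y)\le G$. No arc is saturated, so $\tau(\pi(b)-\pi(a))\le\tilde s(a,b)$ for every edge, with equality on $M$. It follows that $y'$ is feasible and that the slack of every perfect matching decreases by exactly $\lambda$.

Summing (3) over $M$ gives $\operatorname{gap}(y)\le s(M)\le14\lambda+G/2$. Hence
$$\operatorname{gap}(y')=\operatorname{gap}(y)-\lambda\le\tfrac{13}{14}\operatorname{gap}(y)+\tfrac1{28}G\le G',$$
and $s'(M)\le13\lambda+G/2\le14G'$. ∎

**Lemma 3.3.** *If CERTIFY accepts in Algorithm 1, then $M$ is optimal. If the instance is isolated, then CERTIFY accepts.*

*Proof.* Initially $y$ is feasible and $\operatorname{gap}(y)\le G$. By Lemma 3.2, $s(M)\le14G$ when the loop ends. The graph of covered edges therefore contains $M$, and every perfect matching of cost at most $w(M)$.

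Define a digraph on $A$ with an arc $a\to a'$, for $a\ne a'$, whenever the edge between $a'$ and the partner of $a$ is covered. CERTIFY accepts exactly when this digraph is acyclic. This holds exactly when the covered graph has no $M$-alternating cycle, that is, when $M$ is its only perfect matching. Acceptance thus implies optimality.

Every perfect matching $M'$ of the covered graph satisfies
$$w(M')-w(M^*)\le s(M')\le98nG\le\gamma.$$
In an isolated instance there is only one such matching. ∎

### 3.2 Proof of Efficiency

We first show that the random shifts rarely split the classes of Lemma 2.5.

**Lemma 3.4.** *COVER always runs in time $\tilde O(n^2)$. If $B$ is good, then for any feasible weights and any $t\ge t_{\min}$, its expected running time and output size are $\tilde O(\phi n)$.*

*Proof.* By (I2), the first $m$ coordinates of $F_v$ lie in $[0,2/\varepsilon]$. By (I3), each other coordinate varies by at most $\sqrt{2d}$. So a node has $d^{O(d)}$ parts and is processed in time $\tilde O(|X_v|+|Y_v|)$. The sets $X_v$ on one level of a tree are disjoint. Together with Lemma 2.3(i), this gives the worst-case bound.

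Suppose $B$ is good. Fix a hard block and a level $k$, and apply Lemma 2.5 with
$$u=t_k,\qquad\zeta=\frac{\varepsilon}{12(2d+2)K}.$$
The resulting classes do not depend on the shifts used in this tree. Fix a class $C$, and let $Z_j(C)$ be the number of nodes $v$ of level $j$ with $X_v\cap C\ne\emptyset$.

Let $v$ have level $j<k$, and let $a,a'\in X_v\cap C$. By Lemma 2.5(i) and (I2), each of the first $m$ coordinates of $F_v(a)-F_v(a')$ has magnitude at most
$$\frac{4\zeta(t_k+2t_j)}{\varepsilon t_j}\le\frac{12\zeta}{\varepsilon}=\frac1{(2d+2)K}.$$
Each other coordinate has magnitude at most $\zeta\sqrt{2d/\varepsilon}$, which is smaller.

An interval of length $\beta$ meets $1+\beta$ cells of a randomly shifted unit grid in expectation. There are at most $2d+2$ coordinates, and they are shifted independently. So, conditioned on the earlier levels, $X_v\cap C$ meets at most $e^{1/K}$ children in expectation. By induction, $\mathbb E[Z_k(C)]\le e$.

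For a node $v$ of level $k$, (I2) gives $\emptyset\ne Y_v\subseteq N_u(a)$ for all $a\in X_v$. In particular, $X_v$ meets some class. Therefore
$$\mathbb E\Big[\sum_{v\text{ of level }k}|Y_v|\Big]\le\sum_C\mathbb E[Z_k(C)]\max_{a\in C}|N_u(a)|=\tilde O\big(|X|+\phi nR^d\big).$$
Summing over the $O(L)$ levels, and over the blocks using Lemma 2.3(i), completes the proof. ∎

*Proof of Theorem 1.1.* The output is optimal by Lemma 3.3.

We can compute $\Delta$ in time $\tilde O(n)$. To do so, refine the dyadic grid until no cube contains two points of $A$. The closest pair is then within $2\sqrt d$ side lengths, so it suffices to inspect $d^{O(d)}$ cubes per point.

The algorithm makes $O(L\log n)$ calls to COVER. Goodness of $B$ applies to all feasible weights at once, so Lemma 3.4 applies to each call, whatever happened earlier. Each network has size $\tilde O(n^2)$. The logarithmic factors in Theorem 2.1 are therefore $\tilde O(1)$.

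Steps 1–3 thus take expected time $\tilde O(\phi n)$ if $B$ is good, and $\tilde O(n^2)$ otherwise. The second case has probability at most $n^{-3}$. Step 4 takes $O(n^3+dn^2)$ time, and by Lemmas 2.2 and 3.3 it is reached with probability at most $\phi n^{-3}$. The total expected time is $\tilde O(\phi n)$. ∎

**Remark 3.5.** *Theorem 2.1 can be replaced by the deterministic $m^{1+o(1)}$-time algorithm of [8] for polynomially bounded integer data. The prices are then obtained by one negative-weight shortest path computation in the residual network, which takes near-linear expected time [7]. For fixed $d$ and $\Delta=n^{O(1)}$, Algorithm 1 then takes expected time $\phi n^{1+o(1)}$.*

## 4 Conclusion

In fixed dimension, an arbitrary point set of polynomial spread can be matched exactly to a bounded-density sample in near-linear expected time, for every fixed $p\ge1$. The result is theoretical: the hidden factors are large, and we have not implemented the algorithm. Three questions remain open.

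- Can the dependence on $\Delta$ be removed when $A$ is arbitrary?
- Can the dependence on $\phi$ be made sublinear?
- For which lower-dimensional supports of $B$ does an analogue of Lemma 2.5 hold?

# Appendix

## A Missing Proofs and Details

### A.1 Isolation of the Optimal Matching

We prove Lemma 2.2. We first claim that, for distinct $a,a'\in A$ and any real $q$,
$$\operatorname{vol}\{x\in[0,1]^d:|c(a,x)-c(a',x)-q|\le\gamma\}\le n^{-6}.\tag{4}$$

Let $l=\|a'-a\|\ge1/\Delta$ and $e=(a'-a)/l$. Consider a line parallel to $e$, at distance $\rho\ge\rho_0$ from the line through $a$ and $a'$. Parametrize it by $r=\langle x-a,e\rangle$. On this line, $c(a,x)-c(a',x)=k(r)-k(r-l)$, where $k(r)=(r^2+\rho^2)^{p/2}$.

Suppose $x$ is in the cube and $r'\in[r-l,r]$. Then $r'^2+\rho^2$ is the squared distance from $x$ to a point of the segment $aa'$, so it is at most $d$. Hence
$$k''(r')=p\,(r'^2+\rho^2)^{p/2-2}\big((p-1)r'^2+\rho^2\big)\ge\rho_0^{\,p+2}/d^2.$$
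Inside the cube, the derivative of $k(r)-k(r-l)$ is therefore at least $\rho_0^{p+2}/(d^2\Delta)=\gamma/\rho_0$. So the line meets the set in (4) in length at most $2\rho_0$.

Every orthogonal projection of the unit cube onto a hyperplane has volume at most $\sqrt d$. These lines thus contribute volume at most $2\sqrt d\rho_0$. Since $d\ge2$, the remaining points lie in a slab of width $2\rho_0$, which contributes at most another $2\sqrt d\rho_0$. This proves (4).

Now suppose that two perfect matchings have cost at most $w(M^*)+\gamma$. Some $b\in B$ has different partners $a$ and $a'$ in them. Let $Q_a$ be the minimum cost of matching $A\setminus\{a\}$ to $B\setminus\{b\}$, and define $Q_{a'}$ similarly. Both $c(a,b)+Q_a$ and $c(a',b)+Q_{a'}$ lie in $[w(M^*),w(M^*)+\gamma]$. So $b$ lies in the set (4) with $q=Q_{a'}-Q_a$.

This value of $q$ depends only on the other points of $B$. For each of the at most $n^3$ choices of $(a,a',b)$, the event therefore has probability at most $\phi n^{-6}$. ∎

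### A.2 Properties of the Blocks and the Lifting

*Proof of Lemma 2.3.* For the cubes of grid $j$ containing $a$ and $b$, the values $R$ and $\|a-b\|$ differ by at most $\kappa2^{-j}/100$. If $\|a-b\|\ge1.5\kappa2^{-J}$, choose $j\in\{0,\dots,J\}$ with $\|a-b\|\in[1.5\kappa2^{-j},3\kappa2^{-j})$. The edge then lies in a far block of grid $j$. Otherwise it lies in a near or far block of grid $J$.

A cube occurs as $U$, and likewise as $V$, in at most $(8\kappa+1)^d$ blocks. So each point lies in $\tilde O(1)$ blocks, and
$$\sum R^d\le\sum_{j=0}^J(2^j+1)^d(8\kappa+1)^d(4\kappa2^{-j})^d=\tilde O(1).$$

For (ii), write
$$s(a,b)=[y(a)-y(a^*)]+[y(b^*)-y(b)]+s(a^*,b^*)+[c(a,b)-c(a^*,b^*)].$$
The first three terms are non-negative, and the last has magnitude at most $\omega$. If $s(a,b)\le t$, each of the first three is at most $t+\omega$. Conversely, if each is at most $t+\omega$, then $s(a,b)\le3t+4\omega$. ∎

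*Proof of Lemma 2.4.* Let $p>1$. The Hessian of $c(a,b)$ in $a$ has eigenvalues $p\|a-b\|^{p-2}$ and $p(p-1)\|a-b\|^{p-2}$. Both are at most $\Lambda$ on $U\times V$. By Taylor's theorem,
$$s(a',b)-s(a,b)=y(a')-y(a)+\langle\nabla_ac(a,b),a'-a\rangle+E,\qquad|E|\le\tfrac\Lambda2\|a-a'\|^2.$$
Direct substitution gives
$$(g_{a'}-g_a)(\Gamma_a(b))=y(a')-y(a)+\langle\nabla_ac(a,b),a'-a\rangle+\Lambda\|a-a'\|^2.$$
Subtracting proves (1).

Let $p=1$. Then $\sigma=s\cdot(2\|a-b\|-s)$. Since $0\le s\le7\omega_0=0.14$, the second factor lies in $[1,3]$. Also $\sigma(a,b)=g_a(b,y(b))+\|b\|^2-y(b)^2$, so the middle expression in (1) is zero. ∎

### A.3 Counting Sample Points in Convex Sets

For a far block in normalized coordinates and $a\in A\cap U$, define $T_a:V\to\mathbb R^D$ by
$$T_a(x)=\nabla_ac(a,x)\quad\text{if }p>1,\qquad T_a(x)=(x,\|x-a\|)\quad\text{if }p=1.$$
These maps do not depend on $B$ or on the dual weights. For a compact convex set $H\subset\mathbb R^D$, let $H^+=H+D(H-H)$. This operation commutes with translations and with negation.

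**Lemma A.1.** *With probability at least $1-n^{-3}$, the following holds for every far block, every $a\in A\cap U$ and every compact convex $H\subset\mathbb R^D$:*
$$|\{b\in B\cap V:T_a(b)\in H\}|\le6\phi nR^d\operatorname{vol}\{x\in V:T_a(x)\in H^+\}+O(dL).$$

*Proof.* Fix a block, a point $a$, and an ordered tuple of $m+1\le D+1$ indices of $B$. Condition on the corresponding points. If they all lie in $V$, let $\xi_0,\dots,\xi_m$ be their images under $T_a$, and set
$$P=\Big\{\xi_0+\sum_{i=1}^m\lambda_i(\xi_i-\xi_0):|\lambda_i|\le1\Big\}.$$
The number $Z$ of other points of $B$ in $T_a^{-1}(P)$ is a sum of independent indicators. Its mean is at most $\bar\mu=\phi nR^d\operatorname{vol}(T_a^{-1}(P))$. The Chernoff bound gives $\Pr[Z\ge r]\le2^{-r}$ for $r\ge6\bar\mu$ [18, Theorem 4.4]. There are $2^{O(dL)}$ choices of the block, the point and the tuple. So with probability at least $1-n^{-3}$, all of them satisfy $Z\le6\bar\mu+O(dL)$.

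Given $H$, consider the points $T_a(b)$ that lie in $H$, and assume there is at least one. Among them choose $\xi_0,\dots,\xi_m$ spanning a simplex of maximum volume within their affine hull. By Cramer's rule, all these points lie in the corresponding set $P$. Since $P\subseteq H^+$, the lemma follows. ∎

We show that $B$ is good whenever the conclusion of Lemma A.1 holds. For the rest of Appendix A, assume that conclusion. Fix feasible weights, a threshold $t\ge t_{\min}$, a hard block and $u\ge\theta$.

### A.4 Properties of Caps

**Definition of the Caps.** For $a\in X$, let
$$h_a^0(\xi)=\max_{a'\in X}\Big\{g_a(\xi)-g_{a'}(\xi)+\tfrac\Lambda2\|a-a'\|^2\Big\}.$$
If $p>1$, let $h_a=h_a^0$, and let $\Omega$ be the closed ball of radius $\Lambda$ about the origin. If $p=1$, let $f_a(x)=\|x-a\|+y(a)$, and set
$$h_a(x,z)=\max\{h_a^0(x,z),\,f_a(x)-z\},\qquad\Omega=\overline V\times[y(b^*)-\tfrac12,\,y(b^*)+\tfrac12].$$

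In both cases $h_a$ is convex, and
$$\Gamma_a(b)\in\Omega,\qquad h_a(\Gamma_a(b))\le\sigma(a,b)\qquad(b\in Y).\tag{5}$$
For the first claim, $\|\Gamma_a(b)\|\le\Lambda/100+p2^{p-1}\le\Lambda$ when $p>1$, and $|y(b)-y(b^*)|\le0.04$ when $p=1$. The second follows from the left inequality in (1) and from $\sigma(a',b)\ge0$. When $p=1$, we also use $f_a(b)-y(b)=s(a,b)\le\sigma(a,b)$.

For $a\in X(u)$, define the *cap*
$$H_a=\{\xi\in\Omega:h_a(\xi)\le5u\}.$$
It is compact and convex. By (5) it contains a point where $h_a\le2u$, so it has non-empty interior. Let $o_a$ be its centroid. The *core* of the cap is $H_a^-=(o_a+H_a)/2\subseteq H_a$.

Minkowski's classical centroid inequality states that $-(H-o)\subseteq D(H-o)$ for any convex body $H\subset\mathbb R^D$ with centroid $o$. It gives $H_a^+-o_a\subseteq(1+D(D+1))(H_a-o_a)$, and therefore
$$\operatorname{vol}(H_a^+)\le d^{O(d)}\operatorname{vol}(H_a^-).\tag{6}$$

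**Lemma A.2.** *Let $a,a'\in X(u)$ and $\beta\ge0$. If $g_{a'}-g_a\le\beta u$ at some point of $H_a^-$, then $|g_{a'}-g_a|\le2(D+1)(\beta+5)u$ on all of $H_a$.*

*Proof.* The affine function $g=g_{a'}-g_a+5u$ is non-negative on $H_a$. For $\xi\in H_a$, the point $o_a-(\xi-o_a)/D$ also lies in $H_a$, so $g(\xi)\le(D+1)g(o_a)$. On the core, $g\ge g(o_a)/2$, so the hypothesis gives $g(o_a)\le2(\beta+5)u$. Thus $0\le g\le2(D+1)(\beta+5)u$ on $H_a$, which implies the claim. ∎

**Caps with Disjoint Cores.** The next lemma converts disjointness into a bound on the number of sample points.

**Lemma A.3.** *If the points of $S\subseteq X(u)$ have pairwise disjoint cores, then*
$$\sum_{a\in S}|N_u(a)|=\tilde O\big(|S|+\phi nR^d\big).$$

*Proof for $p>1$.* By (5), $T_a$ maps $N_u(a)$ into $2\Lambda a-H_a$. The map $T_a(x)=p\|a-x\|^{p-2}(a-x)$ is injective. On $V$, its Jacobian determinant has magnitude
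$$p^d(p-1)\|a-x\|^{d(p-2)}\ge(p-1)2^{-pd}.$$
Lemma A.1 and (6) therefore give
$$|N_u(a)|\le d^{O(d)}\phi nR^d\operatorname{vol}(H_a^-)+O(dL).$$
The cores are disjoint subsets of $\Omega$, whose volume is $2^{O(d)}$. Summing over $S$ proves the bound.

*Proof for $p=1$.* Define the *height* of a cap by
$$\eta_a=\max_{(x,z)\in H_a}\big(z-f_a(x)\big).$$
We bound $|N_u(a)|$ in terms of $\operatorname{vol}(H_a^-)/\eta_a$, and then show that caps of similar height lie in a common thin region.

*Step 1: the range of the heights.* For $x\in\overline V$ and $a\in X$,
$$f_a(x)-y(b^*)=\|x-a\|-\|b^*-a\|+s(a,b^*)\in[-0.01,\,0.15].\tag{7}$$
The weights $y(a)$ vary by at most $0.04$ on $X$, so $h_a$ is 1-Lipschitz in $z$.

Let $b\in N_u(a)$. The point $(b,f_a(b))$ lies in $\Omega$, at distance $s(a,b)\le2u$ above $\Gamma_a(b)$. Hence $h_a(b,f_a(b))\le4u$. By (7), raising this point by $\min\{u,1/4\}$ keeps it in $\Omega$, and so in $H_a$. Thus
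$$(b,f_a(b))\in H_a\ \text{ for all }b\in N_u(a),\qquad\min\{u,\tfrac14\}\le\eta_a\le1.\tag{8}$$

*Step 2: from area to volume.* Let $E_a=\{x\in V:(x,f_a(x))\in H_a^+\}$, and let $\xi_0=(x_0,z_0)\in H_a$ attain the height $\eta_a$. Consider the map
$$(x,\lambda)\mapsto\xi_0+\lambda\big((x,f_a(x))-\xi_0\big),\qquad x\in E_a,\quad0<\lambda\le1.$$
Its image lies in the convex set $H_a^+$. It is injective, because $\xi_0$ is an interior point of the convex epigraph of $f_a$, and a ray from such a point meets the boundary at most once. Up to sign, its Jacobian determinant is
$$\lambda^d\big(z_0-f_a(x)-\langle\nabla f_a(x),x_0-x\rangle\big)\ge\lambda^d\big(z_0-f_a(x_0)\big)=\lambda^d\eta_a,$$
where the inequality is the convexity of $f_a$. Integration gives $\operatorname{vol}(H_a^+)\ge\eta_a\operatorname{vol}(E_a)/(d+1)$.

Apply Lemma A.1 to $H_a-(0,y(a))$. With (6) and (8), this yields
$$|N_u(a)|\le d^{O(d)}\phi nR^d\,\frac{\operatorname{vol}(H_a^-)}{\eta_a}+O(dL).\tag{9}$$

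*Step 3: a common thin region.* Let $f=\min_{a'\in X}f_{a'}$. We claim that
$$-5u\le z-f(x)\le5u+3\eta_a\qquad\text{for all }(x,z)\in H_a.\tag{10}$$
The lower bound holds because $f(x)-z\le f_a(x)-z\le5u$.

For the upper bound, note that for every $a'\in X$,
$$g_{a'}(x,z)+\|x\|^2-z^2=(f_{a'}(x)-z)\,\psi_{a'},\qquad\text{where }\psi_{a'}=2\|x-a'\|+z-f_{a'}(x).$$
By (7), $\psi_{a'}\in[1,3]$ on $\Omega$. We may assume $z>f(x)$. Choose $a'$ with $f_{a'}(x)=f(x)$. Then
$$5u\ge(g_a-g_{a'})(x,z)=(f_a(x)-z)\psi_a+(z-f(x))\psi_{a'}\ge-3\eta_a+z-f(x),$$
which proves (10).

*Step 4: summation.* For each power of two $\eta\le1$, group together the points of $S$ with $\eta_a\in(\eta/2,\eta]$. By (8) and $u\ge2^{-O(L)}$, there are $O(L)$ non-empty groups.

By (10), the caps of one group lie in a region over $\overline V$ whose vertical thickness is at most $\min\{1,10u+3\eta\}$. Since $\eta\ge\min\{u,1/4\}$, this thickness is at most $13\eta$. The cores are disjoint and $\operatorname{vol}(V)\le1$, so the sum of $\operatorname{vol}(H_a^-)/\eta_a$ over one group is at most $26$. Summing (9) completes the proof. ∎

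### A.5 Proof of Lemma 2.5

**Leaders.** Scan $X(u)$ in non-increasing order of $|N_u(a)|$. If the core of $a$ meets the core of an earlier leader, assign $a$ to one such leader. Otherwise, make $a$ a leader and assign it to itself. The leaders have disjoint cores, and $|N_u(a)|\le|N_u(\ell)|$ whenever $a$ is assigned to $\ell$.

Fix a leader $\ell$, and let $S_\ell$ be the set of points assigned to it. For $a\in S_\ell$, choose $\xi_a\in H_a^-\cap H_\ell^-$. Since $\xi_a$ lies in both caps,
$$|(g_a-g_\ell)(\xi_a)|+\tfrac\Lambda2\|a-\ell\|^2\le5u.$$
In particular, $\Lambda\|a-\ell\|^2\le10u$. Lemma A.2 also gives $|g_a-g_\ell|\le20(D+1)u$ on $H_\ell$.

For any $a,a'\in S_\ell$, it follows that $(g_{a'}-g_a)(\xi_a)\le40(D+1)u$. A second application of Lemma A.2 gives $|g_{a'}-g_a|=O(d^2u)$ on $H_a$. This includes the case $a'=\ell$. By the triangle inequality, every function $g_{a'}-g_\ell$ with $a'\in S_\ell$ is bounded by $O(d^2u)$ on
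$$W=\bigcup_{a\in S_\ell}H_a.$$

**Classes.** The affine functions on $\mathbb R^D$, with the supremum norm over $W$, form a normed space of dimension $D+1$. A ball of radius $r$ in an $m$-dimensional normed space can be partitioned into at most $(1+4r/r')^m$ sets of diameter at most $r'$.

Apply this to the functions $g_a-g_\ell$ and, if $\Lambda>0$, to the vectors $a-\ell$. The common refinement partitions $S_\ell$ into $(d/\zeta)^{O(d)}$ classes, within each of which
$$\sup_W|g_{a'}-g_a|\le\zeta u,\qquad\Lambda\|a-a'\|^2\le\zeta^2u.\tag{11}$$
Doing this for every leader gives
$$\sum_C\max_{a\in C}|N_u(a)|\le(d/\zeta)^{O(d)}\sum_{\ell}|N_u(\ell)|.$$
Part (ii) now follows from Lemma A.3.

**Slacks Within a Class.** Let $a,a'$ lie in one class, and put $g=g_{a'}-g_a$. Fix any $b\in Y$, and write $\xi=\Gamma_a(b)$ and $\sigma=\sigma(a,b)$. Choose $\xi_0\in H_a$ with $h_a(\xi_0)\le2u$. Set
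$$\lambda=\frac u{u+\sigma},\qquad\xi_1=(1-\lambda)\xi_0+\lambda\xi.$$
By convexity and (5), $\xi_1\in\Omega$ and $h_a(\xi_1)\le2u+\lambda\sigma\le3u$. So both $\xi_0$ and $\xi_1$ lie in $H_a\subseteq W$. Since $g$ is affine, (11) gives
$$|g(\xi)|=\frac{|g(\xi_1)-(1-\lambda)g(\xi_0)|}{\lambda}\le2\zeta(u+\sigma).$$
Finally, by (1) and (11),
$$|\sigma(a',b)-\sigma(a,b)|\le2\zeta(u+\sigma)+\tfrac32\zeta^2u\le4\zeta(u+\sigma).$$
This proves part (i). ∎

## B Two Samples and Gaussian Perturbations

We prove Corollary 1.2.

For the first part, condition on $A$ and apply Theorem 1.1. The probability that two points of $A$ are within distance $r$ is at most $n^2\phi r$. Hence $\log\Delta$ has an exponential tail beyond $O(\log(dn\phi))$, and
$$\mathbb E\big[(d\log(n\Delta))^{O(d)}\big]\le(d\log(n\phi))^{O(d)}.$$

For the second part, let $r=\sqrt{2\ln(2dn^4)}$ and $Q=[-r,1+r]^d$. Each perturbed point leaves $Q$ with probability at most $2de^{-r^2/2}=n^{-4}$. If any point does, run the Hungarian algorithm. This adds $O(d)$ to the expected time.

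Conditioned on all points staying in $Q$, they remain independent, and their densities are at most $2(2\pi)^{-d/2}\delta^{-d}\le\delta^{-d}$. Rescale $Q$ to the unit cube. This preserves the optimal matching and multiplies $\Delta$ by $1+2r$. The set $B$ becomes a $\phi$-bounded sample with $\phi=(1+2r)^d\delta^{-d}$. Theorem 1.1 gives the stated bound. ∎
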